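# Robust Best-arm Identification with Interval Perturbations: The Exact Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust best-arm identification in linear bandits has been studied with perturbations listed one by one. In applications they are usually described by an interval for each feature, and the corresponding list is exponentially long. We determine how many more samples a learner needs if it must work from such a description in polynomial time. Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. When the arms share their intervals, the price is a factor of exactly $\pi/2$ in the leading term of the sample complexity. When a single arm may have different intervals, the price is unbounded: on some easy instances, an efficient learner needs almost the worst-case cost of static allocation. For ellipsoidal perturbations there is no price, even if every arm has its own ellipsoid. The $\pi/2$ lower bound rests on a tight hardness result for optimal design on the hypercube, which we prove using zero-knowledge PCPs.

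## 1 Introduction

When a dose or a controller setting is tuned in a simulator, the chosen value must still work after errors in its implementation. Wang, Vakili and Bogunovic [26] model this task as *robust best-arm identification* (RBAI). The learner repeatedly selects an arm and a perturbation, observes a noisy linear reward, and finally names the arm whose worst case is best.

Their algorithms take a list of all arm–perturbation pairs, and the cost they report for the design step is quadratic in its length. In their insulin experiment, however, the uncertainty comes as an interval for each inaccurate factor, and the intervals are replaced by five sampled perturbations per arm. With $d$ uncertain features, an exact list would contain $2^d$ corners.

The worst case of a linear function over a box has a closed form. So the best robust arm is trivial to compute once the parameter is known, and one might expect the list to be avoidable at no cost. We ask whether it is: *how many more samples does a learner need if it must work from the intervals, in polynomial time?*

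**Related Work.** Linear best-arm identification was connected to experimental design in [22, 7]. Robustness to action perturbations was studied for kernelized bandits in [2]. For listed action sets, the optimal leading term is a characteristic time, which is asymptotically attainable [8, 6]. For exponentially large action sets, efficient algorithms are known in several combinatorial models [14], and Tzeng et al. [25] show that polynomial time costs nothing in the leading term for combinatorial semi-bandits. Kosoy and Pathak [17] prove NP-hardness results for regret minimization in a different model of robust bandits.

Nesterov's $2/\pi$ rounding [20] has been applied to input design [19] and to covering a matrix by sign vectors [1]. Our algorithm uses the same rounding. Briët, Regev and Saket [3], building on [11, 16], show that $2/\pi$ is optimal for finding *one* sign vector that maximizes a positive semidefinite form. A design is a distribution over many sign vectors, and their theorem does not directly give hardness for it. We bridge this difference with the zero-knowledge PCPs of Gur, O'Connor and Spooner [12]. Broadbent and Grilo [4] earlier used a simulator to write down local marginals inside a hardness reduction, in quantum complexity. We know of no earlier result on the cost of polynomial time in RBAI.

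**Main contributions.** We find the best factor by which a polynomial-time learner can approach the optimal sample complexity, for three descriptions of the perturbations.

| Perturbation sets | Price of polynomial time | Results |
|---|---|---|
| Arm-dependent ellipsoids | $1$ | Theorem 3 |
| Shared intervals, plus any listed arm-dependent perturbations | $\pi/2$ | Theorems 1 and 3 |
| Arm-dependent intervals | unbounded | Theorem 2 |

The hardness results assume only $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and apply to all adaptive learners. We also show that $\pi/2$ is the approximation threshold for a classical weighing-design problem (Proposition 1).

## 2 Problem Statement

Let $\mathcal X\subset\mathbb Q^d$ be a finite set of arms, and let $\mathcal Y(x)\subset\mathbb R^d$ be the compact perturbation set of arm $x$. Pulling $x\in\mathcal X$ with $y\in\mathcal Y(x)$ returns $(x-y)^\top\theta+\eta$, where $\theta\in\mathbb R^d$ is unknown and the noise $\eta\sim\mathcal N(0,1)$ is independent across rounds. We assume that $\mathcal Z=\{x-y: x\in\mathcal X,\ y\in\mathcal Y(x)\}$ spans $\mathbb R^d$. Define
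$$f_x(\theta)=\min_{y\in\mathcal Y(x)}(x-y)^\top\theta,\qquad \mathrm{Alt}(x)=\{\theta': f_{x'}(\theta')>f_x(\theta')\text{ for some }x'\in\mathcal X\}.$$
An algorithm is *$\delta$-PAC* if, for every $\theta$, the probability that it stops and returns an arm $x$ with $\theta\in\mathrm{Alt}(x)$ is at most $\delta$. We study its stopping time $\tau$ when the best robust arm $x^*$ is unique. The smallest robust gap is $\Delta=\min_{x\ne x^*}(f_{x^*}(\theta)-f_x(\theta))$.

A *design* is a distribution $\lambda$ on $\mathcal Z$, with matrix $A_\lambda=\mathbb E_{z\sim\lambda}[zz^\top]$. Writing $\|v\|_A^2=v^\top Av$, set
$$\Psi_x(A,\theta)=\inf_{\theta'\in\mathrm{Alt}(x)}\|\theta-\theta'\|_A,\qquad T^*=\frac{2}{\sup_\lambda\Psi_{x^*}(A_\lambda,\theta)^2}.$$
This is the characteristic time. Without a limit on computation, the optimal value of $\mathbb E[\tau]$ is $(1+o(1))T^*\log(1/\delta)$ as $\delta\to0$. For the complexity $H_{\mathrm R}$ of [26, Definition 1], Cauchy–Schwarz gives $T^*\le2H_{\mathrm R}$. Equality holds when all arms have the same perturbation set, as one sees by taking $y'=y$ in that definition.

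We consider sets $\mathcal Y(x)=\mathcal F(x)+B_x\mathcal S$, described by a nonempty finite list $\mathcal F(x)\subset\mathbb Q^d$ and a rational $d\times d$ matrix $B_x$. There are three classes.

- **Ellipsoids:** $\mathcal S$ is the Euclidean unit ball, $B_x$ is arbitrary, and $\mathcal F(x)=\{0\}$.
- **Shared intervals:** $\mathcal S=[-1,1]^d$, all $B_x$ equal one diagonal matrix $B$, and the lists are arbitrary. The case $B=0$ is the model of [26].
- **Arm-dependent intervals:** $\mathcal S=[-1,1]^d$, each $B_x$ is diagonal, and $\mathcal F(x)=\{0\}$.

**Definition 1.** An *efficient* algorithm for a class receives an $N$-bit description of the arms and perturbation sets, and an integer $\ell\ge3$. It is $\delta$-PAC for $\delta=e^{-\ell}$, and its first $n$ rounds take randomized time $\mathrm{poly}(N,\ell,n)$. It has *ratio* $\alpha$ if, for some polynomial $p$ and some $\kappa<1$,
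$$\mathbb E[\tau]\le\alpha\,T^*\ell+p(N,1/\Delta)\,\ell^{\kappa}$$
for every $\ell$ and every instance of the class with a unique best robust arm.

As in [25], the lower-order term must be polynomial. Otherwise a learner could draw exponentially many samples just to buy time for enumerating the corners.

### 2.1 Lower Bounds

**Theorem 1 (Shared intervals).** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient algorithm for shared intervals has ratio $\alpha<\pi/2$. This holds even on instances with at most $d$ arms, $\mathcal Y(x)=[-1,1]^d$ for every $x$, $\|\theta\|_2=1$, and $T^*$ and $1/\Delta$ bounded by constants depending only on $\alpha$.*

In these instances all arms suffer the same worst-case loss, so the whole difficulty lies in choosing which perturbations to test. Behind the theorem is a statement about weighing designs, in which $D$ objects are placed on the two pans of a balance to estimate given linear combinations of their weights.

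**Proposition 1.** *Let $\alpha<\pi/2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm, given $v_1,\dots,v_D\in\mathbb Q^D$, approximates*
$$\inf_{\lambda}\ \max_j\|v_j\|^2_{A_\lambda^{-1}}$$
*within a factor $\alpha$, where $\lambda$ ranges over nonsingular designs on $\{\pm1\}^D$. The same holds with the sum over $j$ in place of the maximum.*

The rounding in Lemma 1 below matches this constant.

The proofs are in Appendices A.1–A.3. As in [3], we turn a formula into a subspace that contains sign vectors if the formula is satisfiable, and is poorly correlated with all sign vectors otherwise. To obtain a bandit instance, we must also write down directions that a distribution over those sign vectors estimates well. The columns of its second-moment matrix would serve, but each sign vector encodes a proof of satisfiability that we cannot find. With a zero-knowledge proof, the second moments can be estimated without it.

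If the intervals depend on the arm, deciding when to stop also becomes hard.

**Theorem 2 (Arm-dependent intervals).** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix $\varepsilon\in(0,1)$ and integers $c\ge1$, $a\ge0$. For every efficient algorithm for arm-dependent intervals, there are instances of arbitrarily large dimension $d$, with $N=\mathrm{poly}(d)$ and $\Delta=d^{-c}$, on which*
$$T^*\le16d\qquad\text{but}\qquad\mathbb E[\tau]\ge\frac{d^{1-\varepsilon}}{\Delta^2}\,\ell\quad\text{for }\ell=3d^a.$$
*In these instances the arms and $\theta$ have norm at most one, and all arms but one share their intervals. In particular, no efficient algorithm has a finite ratio.*

The case $a=0$ is the fixed confidence level $\delta\approx0.05$. Up to the factor $d^\varepsilon$, the bound is the worst-case rate $d\ell/\Delta^2$ of static $G$-allocation. The proof (Appendix A.4) hides an inequality between two $\ell_1$ norms in the comparison of two arms. Such inequalities express containment of zonotopes, which is known to be coNP-complete [18].

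## 3 Algorithm

One algorithm handles both ellipsoids and shared intervals. In this section $\alpha=1$ for ellipsoids and $\alpha=\pi/2$ for shared intervals.

### 3.1 Relaxed Allocations

For each index $i=(x,y_0)$ with $y_0\in\mathcal F(x)$, let $G_i=[\,x-y_0,\ -B_x\,]\in\mathbb R^{d\times(d+1)}$. Then $\mathcal Z$ consists of the vectors $G_i(1,s)$ with $s\in\mathcal S$.

Let $\mathcal W$ be the set of tuples $W=(W_i)$ of positive semidefinite matrices, with rows and columns indexed by $0,\dots,d$, such that $\sum_i(W_i)_{00}=1$ and, for every $i$,
$$\max_{k\ge1}(W_i)_{kk}\le(W_i)_{00}\quad\text{(intervals)},\qquad\sum_{k\ge1}(W_i)_{kk}\le(W_i)_{00}\quad\text{(ellipsoids)}.$$
Put $A(W)=\sum_iG_iW_iG_i^\top$. Taking second moments of $(1,s)$ shows that every $A_\lambda$ equals $A(W)$ for some $W\in\mathcal W$. The roundings of Nesterov [20] and of Sturm and Zhang [23] give an approximate converse.

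**Lemma 1.** *Given $W\in\mathcal W$, one can sample in polynomial time from a design $\lambda(W)$ with $A_{\lambda(W)}\succeq A(W)/\alpha$.*

### 3.2 Adaptive Allocation

Let $\mathcal Z_0$ be the list of all vectors $G_i(1,s)$ with $s\in\{0,e_1,\dots,e_d\}$, and let $b_n=\sqrt d+\sqrt{8\log(2n)}$. As in verification-based methods [13], we separate the samples that choose the design from the samples that justify stopping.

> **Algorithm 1.** If $\mathrm{Alt}(x)$ is empty for some arm $x$, return $x$. Otherwise, for blocks $n=1,2,\dots$:
>
> 1. *Pilot.* Pull each element of $\mathcal Z_0$. Let $\tilde\theta_n$ be the least-squares estimate from all pilot pulls so far.
> 2. *Design.* Find $(x_n,W^{(n)})\in\mathcal X\times\mathcal W$ maximizing $\Psi_x(A(W),\tilde\theta_n)$ up to an additive error $1/n$.
> 3. *Test.* Pull each element of $\mathcal Z_0$ again, and pull $n$ independent draws from $\lambda(W^{(n)})$. Let $V_n=\sum zz^\top$ and $\hat\theta_n$ be the design matrix and least-squares estimate from all test pulls so far.
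> 4. *Stop.* If some arm $x$ satisfies $\Psi_x(V_n,\hat\theta_n)\ge\sqrt{2\ell}+b_n$, return it.

**Theorem 3.** *Algorithm 1 is efficient, and for some polynomial $p$,*
$$\mathbb E[\tau]\le\alpha\,T^*\ell+p(N,1/\Delta)\,\ell^{4/5},$$
*with $\alpha=1$ for ellipsoids and $\alpha=\pi/2$ for shared intervals.*

The proof is in Appendix B. If Step 2 instead optimizes over all designs, with no limit on time, the same proof gives ratio $1$ on all three classes. The losses in Theorems 1 and 2 are therefore purely computational.

## 4 Conclusions

Ellipsoids and boxes both have closed-form worst cases, yet they behave differently in robust identification. Polynomial time is free for ellipsoids, costs exactly $\pi/2$ for shared intervals, and has unbounded cost for arm-dependent intervals. The constant $\pi/2$ concerns the high-confidence regime: our reduction takes $\log(1/\delta)$ polynomial in the dimension, and we have not optimized the polynomials in Theorem 3. We leave open the price for shared $\ell_p$ balls with $2<p<\infty$, and for cubes whose radius depends on the arm.

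## A Lower Bound Proofs

### A.1 Simulating a Learner

We need the standard change-of-measure bound for a truncated run.

**Lemma 2.** *For an $e^{-\ell}$-PAC algorithm and an integer $n\ge1$, let $\bar\tau_n=\mathbb E_\theta[\min(\tau,n)]$. Then*
$$\bar\tau_n\ge T^*\big[(1-e^{-\ell}-\bar\tau_n/n)\,\ell-\log2\big].$$

*Proof.* Let $E$ be the event that the algorithm returns $x^*$ within $n$ rounds. Then $\mathbb P_\theta(E)\ge1-e^{-\ell}-\bar\tau_n/n$, while $\mathbb P_{\theta'}(E)\le e^{-\ell}$ for every $\theta'\in\mathrm{Alt}(x^*)$. Write the expected counting measure of the first $\min(\tau,n)$ pulls as $\bar\tau_n\lambda$. The chain rule and data processing for relative entropy, as in [15, Lemma 1], give
$$\tfrac12\bar\tau_n\|\theta-\theta'\|_{A_\lambda}^2\ge\mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_{\theta'}(E)\big)\ge\mathbb P_\theta(E)\,\ell-\log2.$$
Take the infimum over $\theta'$. ∎

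For a known rational $\theta$, we can run an efficient learner for $n$ rounds on simulated rewards. It reads only polynomially many bits of them, and these can be generated with exponentially small error in total variation. By repeating the run, we can estimate $\bar\tau_n/n$ to any constant accuracy, with probability $0.99$, in time $\mathrm{poly}(N,\ell,n)$.

### A.2 A Subspace with Simulatable Sign Vectors

We use three published results.

**(F1) Zero-knowledge PCPs** [12, Theorem 2 and Definitions 2.1, 2.11, 2.12, with query bound $|\varphi|$]. There are a constant $q$ and a polynomial-time map from 3-CNF formulas $\varphi$ to lists of tests. Each test reads $q$ specified positions of a Boolean string and has a set of accepting answers in $\{0,1\}^q$.

- If $\varphi$ is unsatisfiable, every string fails at least half of the tests.
- If $\varphi$ is satisfiable, there is a random string $\Pi$ that always passes every test. A polynomial-time simulator, given only $\varphi$ and at most $|\varphi|$ positions, samples the joint law of $\Pi$ at those positions.

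**(F2) Parallel repetition** [21]. If a two-prover game has value at most $1-\eta$, its $r$-fold parallel repetition has value at most $2^{-c_0r}$. Here $c_0>0$ depends only on $\eta>0$ and the sizes of the answer sets.

**(F3) Berry–Esseen** [3, Theorem 4.2]. There is a constant $C_0\ge1$ such that, for independent uniform signs $g(a)$ and every real vector $\mu$,
$$\mathbb E\Big|\sum_a\mu(a)g(a)\Big|\le\sqrt{2/\pi}\,\|\mu\|_2+C_0\|\mu\|_\infty.$$

**Lemma 3.** *For each fixed $\varepsilon\in(0,1/10)$, there is a polynomial-time map from formulas $\varphi$ to rational orthogonal projectors $P\in\mathbb R^{D\times D}$ with the following properties.*

*(a) If $\varphi$ is satisfiable, there is a random $s\in\{\pm1\}^D$ with $Ps=s$ such that the law of any pair $(s_i,s_j)$ can be sampled in polynomial time from $\varphi$ alone.*

*(b) If $\varphi$ is unsatisfiable, then $\|Ps\|_2\le(\sqrt{2/\pi}+\varepsilon)\sqrt D$ for all $s\in[-1,1]^D$.*

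Part (b) adapts the smooth label cover argument of [16, 11, 3]. We give the construction in full because (a) depends on its locality.

*Proof.* **Parameters.** Consider the following game. One prover receives a uniform test and must give an accepting answer. The other receives a uniform position among the $q$ read by that test, and must give the matching bit.

Suppose $\varphi$ is unsatisfiable. The second prover's strategy is a string, so it fails at least half of the tests, and the value is at most $1-1/(2q)$. Put $\gamma=\varepsilon/C_0$. By (F2), we can fix a constant $r$ such that the $r$-fold repetition has value below $\gamma^6/2048$ for every unsatisfiable $\varphi$. Then fix a constant $k\ge r$ with
$$2^{qr}(r/k)^{1/4}\le\gamma^3/128.\tag{1}$$
Pad $\varphi$ so that $|\varphi|\ge2qk$.

**Construction.** Let $S$ range over $k$-tuples of tests, and let $\Omega=(\{0,1\}^q)^k$ be the set of answer tuples. A *mask* $\omega$ consists of an $r$-element set $J\subseteq[k]$ and a slot $j_i\in[q]$ for each $i\in J$. It acts on the coordinates $i\in J$ and leaves the others unchanged:

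- $\omega(S)$ replaces the $i$th test by the $j_i$th position that it reads;
- $\omega(a)$ replaces the $i$th answer of $a\in\Omega$ by its $j_i$th bit.

Call a family of vectors $\mu_S\in\mathbb R^\Omega$ *consistent* if each $\mu_S$ is supported on answers accepted by all tests of $S$, and the function
$$\mu_U(o)=\sum_{a:\,\omega(a)=o}\mu_S(a)$$
depends on $(S,\omega)$ only through $U=\omega(S)$. These are polynomially many homogeneous linear conditions.

Index the coordinates of $\mathbb R^D$ by pairs $(S,g)$ with $g\in\{\pm1\}^\Omega$. Since $q$ and $k$ are constants, $D$ is polynomial in $|\varphi|$. Let $L$ be the subspace of vectors
$$F(S,g)=\sum_{a\in\Omega}\mu_S(a)g(a),\qquad(\mu_S)\text{ consistent}.$$
Let $P$ be the orthogonal projector onto $L$, computed by Gaussian elimination.

**Proof of (a).** Let $\Pi|_S$ be the answers of $\Pi$ to the tests in $S$. The point masses at $\Pi|_S$ form a consistent family, so the sign vector $s(S,g)=g(\Pi|_S)$ lies in $L$. Any two of its coordinates depend on at most $2qk$ positions of $\Pi$. The simulator in (F1) therefore samples them.

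**Proof of (b).** Take $F\in L$, normalized so that $\mathbb E_{S,g}F^2=\mathbb E_S\|\mu_S\|_2^2=1$. Here $S$, $g$ and $\omega$ are uniform and independent. We claim that
$$\mathbb E_S\|\mu_S\|_\infty\le\gamma.\tag{2}$$
Define
$$Q=\sum_{a\ne a':\ \omega(a)=\omega(a')}\mu_S(a)^2\mu_S(a')^2,\qquad\xi=2^{qr}Q^{1/4}.$$
Each fiber of $\omega$ has at most $2^{qr}$ elements. Within a fiber, every entry of $\mu_S$ except one of largest magnitude has magnitude at most $Q^{1/4}$. Hence, for every $o$,
$$\Big|\,|\mu_U(o)|-\max_{a:\,\omega(a)=o}|\mu_S(a)|\,\Big|\le\xi.\tag{3}$$
Two answer tuples that differ in coordinate $i$ can collide only if $i\in J$, which has probability $r/k$. Thus $\mathbb E_\omega Q\le(r/k)\|\mu_S\|_2^4$. Jensen's inequality and (1) give $\mathbb E\xi\le\gamma^3/128$.

Suppose (2) fails, and consider the three conditions
$$\|\mu_S\|_\infty\ge\gamma/2,\qquad\|\mu_S\|_2\le4/\gamma,\qquad\xi\le\gamma/8.\tag{4}$$
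Since $\mathbb E\|\mu_S\|_\infty^2\le1$, Cauchy–Schwarz shows that the first holds with probability at least $\gamma^2/4$. By Markov's inequality, each of the others fails with probability at most $\gamma^2/16$. So all three hold with probability at least $\gamma^2/8$.

Give $S$ to the first prover and $U=\omega(S)$ to the second. The first answers with a uniform element of $\Lambda_S=\{a:|\mu_S(a)|\ge\gamma/4\}$, if this set is nonempty. The second answers with a maximizer $o$ of $|\mu_U|$.

Under (4), inequality (3) gives $|\mu_U(o)|\ge3\gamma/8$. A second use of (3) shows that some $a\in\Lambda_S$ has $\omega(a)=o$. Moreover $|\Lambda_S|\le256/\gamma^4$. The provers therefore give accepting, matching answers with probability at least $\gamma^6/2048$.

Fix $J$ and the tests outside $J$ so that this probability does not decrease. On the coordinates in $J$ we obtain a strategy for the $r$-fold repetition, contradicting the choice of $r$. This proves (2).

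By (F3) and (2), $\mathbb E|F|\le\sqrt{2/\pi}+\varepsilon$. Equivalently, every $F\in L$ satisfies $\|F\|_1\le(\sqrt{2/\pi}+\varepsilon)\sqrt D\,\|F\|_2$. Apply this to $F=Ps$ and use $\|Ps\|_2^2=s^\top Ps\le\|Ps\|_1$. ∎

### A.3 Proofs of Proposition 1 and Theorem 1

**The target directions.** Fix a small rational $\varepsilon$ and apply Lemma 3 to $\varphi$. If $\varphi$ is satisfiable, let $\Sigma=\mathbb E[ss^\top]$, so that $P\Sigma=\Sigma$ and $\Sigma_{jj}=1$.

Averaging polynomially many simulated products $s_is_j$ gives a matrix $\hat\Sigma$ with entries in $[-1,1]$. If $\varphi$ is satisfiable, then with probability $0.99$ every entry is within $\varepsilon/D$ of the corresponding entry of $\Sigma$, and we condition on this event. If $\varphi$ is unsatisfiable, we run the simulator with the same time limit and assume nothing further about $\hat\Sigma$.

Let $v_1,\dots,v_D$ be the columns of $V=P\hat\Sigma$. In both cases $PV=V$ and $\|v_j\|_2\le\sqrt D$. In the satisfiable case $\|v_j-\Sigma e_j\|_2\le\varepsilon$, and so
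$$\operatorname{tr}V\ge(1-\varepsilon)D.\tag{5}$$
If (5) fails, we declare $\varphi$ unsatisfiable. From now on we assume (5).

*Proof of Proposition 1.* Suppose $\varphi$ is satisfiable. Mixing the law of $s$ with the uniform law on $\{\pm1\}^D$ gives a design with matrix $A_1=(1-\varepsilon)\Sigma+\varepsilon I$. For every $u$, two applications of Cauchy–Schwarz give
$$|u^\top v_j|\le\|u\|_\Sigma+\varepsilon\|u\|_2\le\Big(\frac1{1-\varepsilon}+\varepsilon\Big)^{1/2}\|u\|_{A_1}.$$
Therefore
$$\max_j\|v_j\|^2_{A_1^{-1}}\le1+3\varepsilon.\tag{6}$$

Suppose $\varphi$ is unsatisfiable. For every $A\succ0$,
$$(\operatorname{tr}V)^2=\langle A^{1/2}P,\ A^{-1/2}V\rangle_F^2\le\operatorname{tr}(P^\top AP)\sum_j\|v_j\|^2_{A^{-1}}.\tag{7}$$
For a design on $\{\pm1\}^D$, Lemma 3(b) gives $\operatorname{tr}(P^\top A_\lambda P)\le(\sqrt{2/\pi}+\varepsilon)^2D$. By (5) and (7), the average of $\|v_j\|^2_{A_\lambda^{-1}}$ over $j$ is at least $(1-\varepsilon)^2/(\sqrt{2/\pi}+\varepsilon)^2$. The quotient of this bound and (6) tends to $\pi/2$ as $\varepsilon\to0$. This proves the claim for both the maximum and the sum. ∎

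*Proof of Theorem 1.* Let $d=D+1$ and $\bar v_j=(v_j,\varepsilon)\in\mathbb R^d$. Take
$$\mathcal X=\{0,-\varepsilon\bar v_1,\dots,-\varepsilon\bar v_D\},\qquad\mathcal Y(x)=[-1,1]^d,\qquad\theta=e_d.$$
Here $f_x(\theta')=x^\top\theta'-\|\theta'\|_1$. Thus $x^*=0$ and $\Delta=\varepsilon^2$, and $\mathrm{Alt}(x^*)$ is the union of the half-spaces $\{\bar v_j^\top\theta'<0\}$. It follows that
$$T^*=\frac2{\varepsilon^2}\inf_\lambda\max_j\|\bar v_j\|^2_{A_\lambda^{-1}}.$$
We may restrict to nonsingular designs, by mixing in an arbitrarily small amount of one.

If $\varphi$ is satisfiable, pull arm $0$ with the sign vectors of (6), extended by an independent uniform last sign. The design matrix is $\operatorname{diag}(A_1,1)$, so
$$T^*\le T_1:=2(1+4\varepsilon)/\varepsilon^2.$$

If $\varphi$ is unsatisfiable, let $\bar P$ be $P$ with a zero row appended, and let $\bar V$ have columns $\bar v_j$. Then $\operatorname{tr}(\bar P^\top\bar V)=\operatorname{tr}V$. Every $z=x-y\in\mathcal Z$ satisfies
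$$\|\bar P^\top z\|_2\le\|\bar P^\top x\|_2+\|\bar P^\top y\|_2\le(\sqrt{2/\pi}+2\varepsilon)\sqrt D.$$
The argument of (7), applied to $\bar P$ and $\bar V$, gives
$$T^*\ge T_0:=\frac2{\varepsilon^2}\cdot\frac{(1-\varepsilon)^2}{(\sqrt{2/\pi}+2\varepsilon)^2}.$$

Now suppose that an efficient algorithm has ratio $\alpha<\pi/2$. Since $T_0/T_1\to\pi/2$, we can fix $\varepsilon$ with $(\alpha+\varepsilon)T_1<(1-2\varepsilon)T_0$. Choose $\ell=\mathrm{poly}(N)$ so large that
$$p(N,\varepsilon^{-2})\,\ell^\kappa\le\varepsilon T_1\ell\qquad\text{and}\qquad e^{-\ell}+\frac{\log2}{\ell}\le\varepsilon,$$
and put $n=\lceil T_0\ell/\varepsilon\rceil$.

In the satisfiable case, $\bar\tau_n\le(\alpha+\varepsilon)T_1\ell$. In the unsatisfiable case, either $\bar\tau_n\ge\varepsilon n\ge T_0\ell$, or Lemma 2 gives $\bar\tau_n\ge(1-2\varepsilon)T_0\ell$. The two ranges of $\bar\tau_n/n$ are separated by a positive constant. The simulation of Appendix A.1 therefore decides satisfiability in polynomial time, with probability at least $0.98$. ∎

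### A.4 Proof of Theorem 2

We reduce from Max-Cut. The input is a graph $([h],E)$ with $h\ge2$ and an integer $0\le k\le h^2$. Call a cut *large* if it has more than $k$ edges.

**An inequality between $\ell_1$ norms.** For $u=(u_0,\dots,u_h)$, let
$$\phi(u)=2k|u_0|+h\sum_{i=1}^h\big(|u_i-u_0|+|u_i+u_0|-2|u_0|\big)-\sum_{\{i,j\}\in E}|u_i-u_j|.$$
Then $\phi(u)=\|C_+u\|_1-\|C_-u\|_1$, where $C_+u$ lists $2ku_0$ and all $h(u_i\pm u_0)$, and $C_-u$ lists $2h^2u_0$ and the edge differences $u_i-u_j$. The two matrices have at most $3h^2$ rows in total.

If there is no large cut, then $\phi\ge0$ everywhere. To see this, note that the $i$th bracket equals $2(|u_i|-|u_0|)_+$. Clipping every $u_i$ to $[-|u_0|,|u_0|]$ changes the edge sum by at most $h\sum_i(|u_i|-|u_0|)_+$. After clipping, convexity bounds the edge sum by its maximum over the corners, which is at most $2k|u_0|$.

If there is a large cut, its sign vector $u$, with $u_0=1$, satisfies
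$$\phi(u)\le-2,\qquad\|C_+u\|_1+\|C_-u\|_1\le7h^2.\tag{8}$$

**The instance.** Let $m=h^b$ for a fixed integer $b>12/\varepsilon$. Let $L\subset\mathbb R^D$ be the direct sum of $m$ copies of $\{(C_+u,C_-u):u\in\mathbb R^{h+1}\}$, and let $P_\perp$ be the orthogonal projector onto $L^\perp$. For $w\in\mathbb R^D$, write $w^+$ and $w^-$ for the coordinates coming from $C_+$ and from $C_-$. Put $d=D+1$, $\Delta=d^{-c}$ and $\rho=\Delta/D$.

The arms, in $\mathbb R\times\mathbb R^D$, are
$$x_1=(1,0),\qquad x_2=(1-\Delta,0),\qquad x'_j=(0,P_\perp e_j)\quad(j\le D).$$
Arm $x_2$ has the interval $[-\rho,\rho]$ on each plus coordinate. Every other arm has this interval on each minus coordinate. The remaining coordinates are unperturbed. For $\theta=(1,0)$, the best robust arm is $x_1$ and the smallest gap is $\Delta$. For a general $\theta'=(t,w)$,
$$f_{x_1}(\theta')-f_{x_2}(\theta')=\Delta t+\rho\big(\|w^+\|_1-\|w^-\|_1\big),\qquad f_{x_1}(\theta')-f_{x'_j}(\theta')=t-(P_\perp w)_j.\tag{9}$$

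**No large cut.** Give weight $1/2$ to $x_1$ and weight $1/(2D)$ to each $x'_j$, always with a uniformly random corner as the perturbation. The perturbations have mean zero, so
$$\|\theta'-\theta\|^2_{A_\lambda}\ge\tfrac12(t-1)^2+\tfrac1{2D}\|P_\perp w\|_2^2.$$
If the left side is below $1/(8D)$, then $t>1/2$ and $\|P_\perp w\|_2<1/2$. Since $w-P_\perp w\in L$ and $\phi\ge0$,
$$\|w^+\|_1-\|w^-\|_1\ge-\|P_\perp w\|_1\ge-\sqrt D/2.$$
All differences in (9) are then positive, so $\theta'\notin\mathrm{Alt}(x_1)$. Hence $T^*\le16D$.

**A large cut.** Take $u$ as in (8). For signs $\sigma\in\{\pm1\}^m$, let the $i$th block of $w_\sigma\in L$ be
$$\sigma_i\,\frac{\Delta}{\rho m}\,(C_+u,\,C_-u).$$
By (8) and (9), $\theta_\sigma=(1,w_\sigma)$ lies in $\mathrm{Alt}(x_1)$.

Every arm is orthogonal to $\theta_\sigma-\theta$. Each block contributes at most $7h^2\Delta/m$ in magnitude to the inner product of $\theta_\sigma-\theta$ with a perturbation. For uniform $\sigma$ and every $z\in\mathcal Z$, we obtain
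$$\mathbb E_\sigma\big(z^\top(\theta_\sigma-\theta)\big)^2\le49h^4\Delta^2/m.$$
So for every design, some $\theta_\sigma$ is within this squared distance of $\theta$. Since $d\le4h^{b+2}$ and $b>12/\varepsilon$, for large $h$ we have
$$T^*\ge\frac{2m}{49h^4\Delta^2}\ge\frac{d^{1-\varepsilon/2}}{\Delta^2}.\tag{10}$$

**Conclusion.** Let $\ell=3d^a$ and $n=\lceil10\,d^{1-\varepsilon}\Delta^{-2}\ell\rceil$. Both are polynomial in $h$.

If there is a large cut and $h$ is large, then $\bar\tau_n/n>0.2$. Otherwise Lemma 2 and (10) would give $\bar\tau_n\ge T^*(0.75\ell-\log2)\ge T^*\ell/2>n$, which is impossible.

Suppose that $\mathbb E[\tau]<d^{1-\varepsilon}\Delta^{-2}\ell$ on all sufficiently large instances with no large cut. On those instances $\bar\tau_n/n\le0.1$, so simulation puts Max-Cut in $\mathsf{BPP}$. This contradiction proves the lower bound.

Finally, an algorithm with finite ratio $\alpha$ would satisfy $\mathbb E[\tau]\le(16\alpha d+1)\ell$ on the instances with no large cut, for a large enough constant $a$. This contradicts the lower bound with $c=1$ and $\varepsilon=1/2$. ∎

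In both reductions, the upper bounds on $T^*$ use only corners, while the lower bounds allow the whole box. Theorems 1 and 2 therefore also hold when each box is replaced by its finite set of corners.

## B Algorithm Proofs

### B.1 Proof of Lemma 1

Increase the diagonal entries $(W_i)_{kk}$, $k\ge1$, until each equals $(W_i)_{00}$ (intervals) or their sum does (ellipsoids). This can only increase $A(W)$. Draw $i$ with probability $(W_i)_{00}$ and put $X=W_i/(W_i)_{00}$. It suffices to sample $s\in\mathcal S$ with $\mathbb E[(1,s)(1,s)^\top]\succeq X/\alpha$, and then pull $G_i(1,s)$.

*Intervals.* Let $\sigma$ be the sign vector of a draw from $\mathcal N(0,X)$, and set $s_k=\sigma_0\sigma_k$. Then
$$\mathbb E[(1,s)(1,s)^\top]=\mathbb E[\sigma\sigma^\top]=\tfrac2\pi\arcsin[X]\succeq\tfrac2\pi X,$$
where $\arcsin$ acts entrywise. The last step holds because the Taylor coefficients of $\arcsin$ are nonnegative and entrywise powers of $X$ are positive semidefinite.

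*Ellipsoids.* Write $X$ as a sum of at most $d+1$ terms $ww^\top$. The values of the form $H(w)=w_0^2-\sum_{k\ge1}w_k^2$ on these vectors sum to zero. If they are not all zero, there are two with $H(w)>0>H(w')$. Replace them by $w\cos t+w'\sin t$ and $-w\sin t+w'\cos t$, choosing $t$ so that $H$ vanishes on the first. This preserves $X$. After at most $d$ such steps, every nonzero vector has the form $w_0(1,s)$ with $\|s\|_2=1$. Choosing that $s$ with probability $w_0^2$ reproduces $X$ exactly. ∎

### B.2 Proof of Theorem 3

**Running time.** Real quantities are computed to polynomially many bits. We omit the exponentially small rounding errors, which the estimates below can absorb.

We need one subroutine: given $x$, $A\succeq0$, $\theta$ and $t$, find $\theta'\in\mathrm{Alt}(x)$ with $\|\theta-\theta'\|_A^2<t$, or report that none exists.

For shared intervals, the term $\|B\theta'\|_1$ cancels from every comparison of arms. So $\mathrm{Alt}(x)$ is the union, over $x'\ne x$ and $y\in\mathcal F(x)$, of the open polyhedral cones
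$$\{\theta':(x'-y'-x+y)^\top\theta'>0\ \text{ for all }y'\in\mathcal F(x')\}.$$
Linear programming discards the empty cones. Convex quadratic programming finds the distance to each remaining cone.

For ellipsoids, the condition that $x'$ beats $x$ is
$$(x'-x)^\top\theta'+r-r'>0,\qquad r^2=\|B_x^\top\theta'\|_2^2,\qquad r'^2=\|B_{x'}^\top\theta'\|_2^2,\qquad r,r'\ge0.$$
Together with the distance bound, these are six conditions of degree at most two. Using new variables, replace each $g\ge0$ by $g=u^2$, and each $g>0$ by $g=u^2$ and $uv=1$. This leaves a fixed number of quadratic equations. For such a system, the algorithm of [9] computes a point in every connected component of the solution set in polynomial time.

The subroutine performs the initial emptiness check and Step 4. For Step 2, consider the convex set
$$\{(W,t):W\in\mathcal W,\ -1\le t\le\Psi_x(A(W),\theta)^2\}.$$
It is bounded, because $\mathrm{Alt}(x)$ is a nonempty cone and hence $\Psi_x(A,\theta)\le\|\theta\|_A$. A point $\theta'$ returned by the subroutine gives the separating linear inequality $t\le\|\theta-\theta'\|^2_{A(W)}$. The ellipsoid method [10] therefore performs Step 2 in polynomial time.

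**Correctness.** Imagine the algorithm running without stopping. The test pulls depend only on pilot rewards and internal randomness. Conditionally on these, $\|\hat\theta_n-\theta\|_{V_n}$ is distributed as the norm of a standard Gaussian vector in $\mathbb R^d$. Gaussian concentration [5] gives
$$\mathbb P\big(\|\hat\theta_n-\theta\|_{V_n}\ge\sqrt d+u\big)\le e^{-u^2/2}.\tag{11}$$
A wrong answer in block $n$ requires $\|\hat\theta_n-\theta\|_{V_n}\ge\sqrt{2\ell}+b_n$. The error probability is thus at most $\sum_n(2n)^{-4}e^{-\ell}<e^{-\ell}$.

**Preliminary bounds.** Assume that the initial check does not return an arm. Let
$$M=|\mathcal Z_0|,\qquad V_0=\sum_{z\in\mathcal Z_0}zz^\top,\qquad R=2d+1,\qquad|v|_{\mathcal Z}=\max_{z\in\mathcal Z}|z^\top v|,\qquad\psi=\sqrt{2/T^*}.$$
We have $G_i(1,s)=(1-\sum_ks_k)G_i(1,0)+\sum_ks_kG_i(1,e_k)$, and the coefficients have $\ell_1$ norm at most $R$. Hence
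$$|v|_{\mathcal Z}\le R\|v\|_{V_0},\qquad\text{equivalently}\qquad\|z\|_{V_0^{-1}}\le R\ \text{ for all }z\in\mathcal Z.\tag{12}$$
Each $f_x$ is 1-Lipschitz for $|\cdot|_{\mathcal Z}$, so $|\theta'-\theta|_{\mathcal Z}\ge\Delta/2$ on $\mathrm{Alt}(x^*)$. The uniform design on $\mathcal Z_0$ then gives
$$\psi\ge\frac{\Delta}{2R\sqrt M},\qquad T^*\le\frac{8R^2M}{\Delta^2}.\tag{13}$$
Also $\|v\|_{A_\lambda}\le|v|_{\mathcal Z}$ for every design, and Lemma 1 implies $\|v\|_{A(W)}\le2|v|_{\mathcal Z}$. Finally, $\Psi_x(A,\cdot)$ is 1-Lipschitz for $\|\cdot\|_A$, and $\Psi_x(\cdot,\theta)^2$ is monotone, positively homogeneous and superadditive.

**Information after $n$ blocks.** The mean of $V_n$ given the pilot data is
$$\bar V_n=nV_0+\sum_{j\le n}j\,A_{\lambda(W^{(j)})}.$$
Let $\mathcal E_n$ be the event that

1. $|\tilde\theta_j-\theta|_{\mathcal Z}\le Rb_n/\sqrt j$ for all $j\le n$;
2. $\|\hat\theta_n-\theta\|_{V_n}\le b_n$;
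3. $V_n\succeq(1-2Rb_n/\sqrt n)\,\bar V_n$.

By (11), its analogue for the pilot estimates, and (12), each of the $n+1$ inequalities in items 1 and 2 fails with probability at most $(2n)^{-4}$.

Given the pilot data, $\bar V_n^{-1/2}V_n\bar V_n^{-1/2}$ has mean $I$. It is a sum of independent positive semidefinite matrices of norm at most $R^2/n$. For $u\in(0,1)$, the matrix Chernoff bound [24] says that its least eigenvalue is below $1-u$ with probability at most $d\exp(-u^2n/(2R^2))$. So item 3 fails with probability at most $de^{-2b_n^2}\le(2n)^{-4}$. Altogether, $\mathbb P(\mathcal E_n^c)\le n^{-3}$.

On $\mathcal E_n$, the choice in Step 2 and the Lipschitz property give, for every $j\le n$,
$$\Psi_{x_j}(A(W^{(j)}),\theta)\ge\psi-3|\tilde\theta_j-\theta|_{\mathcal Z}-\frac1j\ge\psi-\frac{4Rb_n}{\sqrt j}.$$
If the right side is positive, then $x_j=x^*$, because $\Psi_x(\cdot,\theta)=0$ for every other arm. In either case,
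$$\Psi_{x^*}(A(W^{(j)}),\theta)^2\ge\psi^2-8\psi Rb_n/\sqrt j.$$
Multiply by $j$ and sum. Lemma 1 and superadditivity yield
$$\Psi_{x^*}(\bar V_n,\theta)^2\ge\frac{n^2}{\alpha T^*}\Big(1-\frac{16Rb_n}{\psi\sqrt n}\Big).$$
Items 2 and 3 now give
$$\Psi_{x^*}(V_n,\hat\theta_n)\ge\frac{n-(16/\psi+2)Rb_n\sqrt n}{\sqrt{\alpha T^*}}-b_n.\tag{14}$$

**Sample complexity.** Put $n^*=\sqrt{2\alpha T^*\ell}$. We have $b_n=O(\sqrt d\,n^{1/10})$. By (13) and (14), there is $K=\mathrm{poly}(N,1/\Delta)$ such that, on $\mathcal E_n$, the algorithm has stopped by block $n$ whenever $n-Kn^{3/5}\ge n^*$. This inequality holds for all
$$n\ge n_0:=\big\lceil n^*+K(2n^*)^{3/5}+(2K)^{5/2}\big\rceil.$$
Indeed, if $n\le2n^*$ then $Kn^{3/5}\le K(2n^*)^{3/5}$. If $n>2n^*$, then $n\ge(2K)^{5/2}$ gives $Kn^{3/5}\le n/2$.

Block $n$ uses $2M+n$ pulls. Therefore
$$\mathbb E[\tau]\le2Mn_0+\frac{n_0(n_0+1)}2+\sum_{n\ge n_0}\frac{2M+n+1}{n^3}.$$
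By (13), $n^*\le\mathrm{poly}(N,1/\Delta)\,\ell^{1/2}$ and $n_0-n^*\le\mathrm{poly}(N,1/\Delta)\,\ell^{3/10}$. Since $(n^*)^2/2=\alpha T^*\ell$, we conclude that
$$\mathbb E[\tau]\le\alpha T^*\ell+\mathrm{poly}(N,1/\Delta)\,\ell^{4/5}.\qquad∎$$
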